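# Evolution Bi-quasi-variational Inequalities and Quasi-analytic Classes

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real Hilbert space. The *evolution bi-quasi-variational inequality* for a triple $(S,M,T)$ asks for a curve $u(t)\in S(t,u(t))$ with a given initial point, and a selection $w(t)\in T(t,u(t))$, such that $\langle u'+M(u)-w,\,u-x\rangle\leqslant 0$ for all $x\in S(t,u)$. Assume that the closed convex sets $S(t,y)$ are Lipschitz in $t$ and contractive in $y$ for the Hausdorff distance, and that their boundaries lie uniformly in a Denjoy–Carleman class $C\{k!\,m_k\}$ with $(m_k)$ log-convex. If the class is quasi-analytic, $M$ is Lipschitz, and $T$ is upper semi-continuous with compact convex values and relatively compact range, then a solution exists, and it is unique when $T\equiv 0$. Neither compactness of $S$ nor differentiability in $y$ is needed. If the class is not quasi-analytic, then existence can fail in every infinite-dimensional $E$ and uniqueness can fail whenever $\dim E\geqslant 2$, even with $M\equiv 0$, $T\equiv 0$, and an arbitrarily small contraction constant.

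## 1. Introduction

In what follows $E$ is a real Hilbert space, $B$ is its closed unit ball, and $I=[0,\tau]$. We write $2^E$ for the collection of non-empty subsets of $E$ and $H(K,K')$ for the Hausdorff distance between two such sets, bounded or not. Let $S,T:I\times E\to 2^E$, let $M:E\to E$, and let $u_0\in S(0,u_0)$. A solution of the *evolution bi-quasi-variational inequality* (EBQVI) for $(S,M,T)$ is an absolutely continuous $u:I\to E$ with $u(0)=u_0$ such that

(i) $u(t)\in S(t,u(t))$ for every $t$, and

(ii) for some measurable $w$ and almost every $t$, we have $w(t)\in T(t,u(t))$ and

$$\langle u'(t)+M(u(t))-w(t),\,u(t)-x\rangle\leqslant 0\qquad\text{for all }x\in S(t,u(t)).$$

Several familiar problems are special cases.

(i) If the data do not depend on $t$, $S$ has convex values, and $T$ has compact convex values, then by the minimax theorem the constant solutions are the solutions of the generalized bi-quasi-variational inequality of Shih and Tan [15]. Their existence theorems are set on a compact convex subset of a locally convex space, with $M$ monotone and possibly multi-valued.

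(ii) If $S$ is constant and $T\equiv0$, we have an evolution variational inequality; see Brézis [3].

(iii) If $M\equiv 0$, $T\equiv 0$, and $S$ depends only on $t$, we have the sweeping process of Moreau [12]. Here, as in (ii), the theory needs no compactness.

(iv) If $M\equiv 0$ and $T\equiv 0$, we have the *state-dependent sweeping process*. Kunze and Monteiro Marques [10] proved existence when $S$ is Lipschitz in $t$, is a contraction in the state, and satisfies a compactness condition. For non-convex versions, also with compactness, see [5, 8].

For problem (iv), Brokate, Krejčí, and Schnabel [4] obtained existence and uniqueness without compactness. Besides a smallness condition, they assume that the gradient of the squared Minkowski functional is Lipschitz in all variables, the state included. They also show that uniqueness can be lost when this is slightly relaxed. The related uniqueness theorem of Mielke and Rossi [11] likewise assumes differentiability in the state.

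We ask whether the shape of the individual sets $S(t,y)$ can take the place of compactness when their dependence on $(t,y)$ is controlled only in the Hausdorff distance. For the stationary problem of [15], even analytic boundaries do not suffice (Theorem 6). For the evolution problem there is an exact answer in the scale of Denjoy–Carleman classes: *smoothness replaces compactness if and only if the class is quasi-analytic*. The same condition decides uniqueness, already in the plane. The existence theorem also covers finite intersections of smooth constraints under a uniform constraint qualification. Our results do not contain those of [4] or [15]; compared with [4], we ask more of each boundary and less of its dependence on the state.

Some ingredients have well-known origins. We use the semi-implicit form of Moreau's catching-up algorithm (cf. Haddad [8]), and we count dyadic scales as in Osgood's uniqueness theorem [13]. The normal acts as a direction of oblique reflection, a situation studied for smooth direction fields by Dupuis and Ishii [6]. The differential equation behind our non-existence example is in the tradition of Yorke [17] and Godunov [7], and Shkarin [16] showed that such equations exist with any non-Osgood modulus of continuity. The link with quasi-analyticity is provided by Lemmas 1, 3, and 4.

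## 2. Two Main Theorems

A *weight* is a sequence $m=(m_k)_{k\geqslant0}$ of positive numbers such that $m_0=m_1=1$ and $m_k/m_{k-1}$ is non-decreasing. The class $C\{k!\,m_k\}$ consists of the smooth functions $f$ on $\mathbb R$ with $|f^{(k)}|\leqslant C^{k+1}k!\,m_k$ for some $C$ and all $k$. We call $m$ *quasi-analytic* if no non-zero member of this class vanishes to infinite order at a point. Put

$$\mu_k:=(k!\,m_k)^{1/k},\qquad \rho_k:=m_k^{1/(k-1)}\qquad(k\geqslant2).$$

Both sequences are non-decreasing and at least $1$, and $\mu_k\leqslant k\rho_k\leqslant km_k/m_{k-1}$. The Denjoy–Carleman theorem [14, Theorem 19.11] therefore takes the following form.

THEOREM A. *For a weight $m$, the series $\sum 1/\mu_k$, $\sum 1/(k\rho_k)$, and $\sum m_{k-1}/(km_k)$ all diverge if $m$ is quasi-analytic, and all converge otherwise.*

The analytic weight $m_k\equiv1$ is quasi-analytic, while the Gevrey weights $m_k=k!^{\,s-1}$, $s>1$, are not. The weight with $m_k/m_{k-1}=(1+\log k)^\beta$, $\beta\geqslant0$, is quasi-analytic exactly when $\beta\leqslant1$.

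For $A\geqslant1$, let $\mathcal K(m,A)$ be the family of closed convex sets $K$, $\emptyset\ne K\ne E$, with the following property. For each $a\in\partial K$ there is a $C^\infty$ function $g$ on $U:=\{x:\|x-a\|<1/A\}$ such that $K\cap U=\{g\leqslant0\}$, $\|\nabla g(a)\|=1$, and

$$\|D^kg(x)\|\leqslant A^{k-1}k!\,m_k\qquad\text{for }x\in U\text{ and }k\geqslant2.$$

Here $\|D^kg(x)\|$ is the norm of a symmetric $k$-linear form. By a theorem of Banach [1], it equals the supremum of $|D^kg(x)(e,\dots,e)|$ over unit vectors $e$. The normal cone of $K$ at $a$ is the ray spanned by $n_K(a):=\nabla g(a)$. The family $\mathcal K(m,A)$ is invariant under translations, and it contains $B$ and all closed half-spaces.

THEOREM 1. *Let $m$ be a quasi-analytic weight. Let $S_1,\dots,S_p:I\times E\to\mathcal K(m,A)$ be Lipschitz for the Hausdorff distance, and let $S:=S_1\cap\dots\cap S_p$ have non-empty values. Suppose that*

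(a) *There are $c\geqslant 0$ and $0\leqslant L<1$ such that, for all $s,t\in I$ and $y,z\in E$,*

$$H(S(t,y),S(s,z))\leqslant c|t-s|+L\|y-z\|.\tag{1}$$

(b) *There is $\gamma>0$ such that $\|\sum\lambda_in_{S_i(t,y)}(x)\|\geqslant\gamma\sum\lambda_i$ whenever $x\in S(t,y)$ and $\lambda_i\geqslant0$, the sums being over those $i$ with $x\in\partial S_i(t,y)$. (This is automatic if $p=1$.)*

(c) *$M:E\to E$ is Lipschitz.*

(d) *$T:I\times E\to2^E$ is upper semi-continuous, has compact convex values, and has relatively compact range.*

*Then the EBQVI for $(S,M,T)$ has a Lipschitz solution on $I$ for every $u_0\in S(0,u_0)$.*

*If also $p=1$ and $T$ is single-valued and independent of $y$, then there is no other solution.*

THEOREM 2. *Let $m$ be a weight which is not quasi-analytic. Let $0<L<1$, let $I=[0,\frac14]$, and let $e\in E$ be a unit vector. In each of the following cases there is a map $S:I\times E\to\mathcal K(m,2)$, satisfying* (1) *with $c=3$ and*

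$$S(0,y)=B,\qquad H(S(t,y),B-te)\leqslant L\qquad\text{for all }t,y,$$

*for which the EBQVI for $(S,0,0)$ with $u_0=e$ behaves as stated.*

(i) *If $E$ is infinite-dimensional: there is no solution on any interval $[0,\tau']$, $0<\tau'\leqslant\frac14$.*

(ii) *If $\dim E\geqslant2$: there are two solutions on $I$ which differ at every $t>0$.*

## 3. Four Lemmas

Both theorems rest on Bernstein's inequality [2, Chap. 11].

THEOREM B. *If $f$ is entire of exponential type at most $\sigma$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|f^{(k)}|\leqslant\sigma^k\sup_{\mathbb R}|f|$ for all $k$.*

Applied to $P(\frac12\sin s)$, this gives $|P'(0)|\leqslant2k\max_{[-1/2,1/2]}|P|$ for every polynomial $P$ of degree at most $k$.

LEMMA 1. *Let $m$ be any weight. For $i=1,2$ let $K_i\in\mathcal K(m,A)$, $a_i\in\partial K_i$, and $n_i:=n_{K_i}(a_i)$. Put $d:=H(K_1,K_2)+\|a_1-a_2\|$. Then*

$$\|n_1-n_2\|\leqslant36k\,(12A\rho_kd+2^{-k})\qquad\text{for every }k\geqslant2.$$

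*Proof.* Put $\kappa:=12A\rho_k$, $\varepsilon:=\kappa d$, and $\delta:=2^{-k}$. The assertion is trivial unless $\varepsilon\leqslant\frac14$. Replace $K_i$ by $\kappa(K_i-a_i)$, and its defining function $g_i$ at $a_i$ by $\kappa g_i(a_i+\cdot/\kappa)$. Now $H(K_1,K_2)\leqslant\varepsilon$, the function $g_i$ is defined for $\|x\|<12$, and

$$g_i(0)=0,\qquad\nabla g_i(0)=n_i,\qquad\|D^jg_i\|\leqslant j!\,12^{1-j}\quad(2\leqslant j\leqslant k).\tag{2}$$

In particular, $\|\nabla g_i-n_i\|\leqslant\frac12$ on $3B$. We first show that

$$\|x\|\leqslant\tfrac65\ \text{ and }\ |g_1(x)|\leqslant\delta\qquad\text{imply}\qquad|g_2(x)|\leqslant6\delta+2\varepsilon.\tag{3}$$

Moving from $x$ parallel to $n_1$, we reach a point $x'\in\partial K_1$ with $\|x'-x\|\leqslant2\delta$. Some point of $K_2$ lies within $\varepsilon$ of $x'$, and there $g_2\leqslant0$. The point $x'+(\varepsilon+\delta)n_{K_1}(x')$ has distance $\varepsilon+\delta$ from $K_1$, so it lies outside $K_2$, and there $g_2>0$. Both points are within $3\delta+\varepsilon\leqslant1$ of $x$, and $g_2$ is $2$-Lipschitz on $3B$. This gives (3).

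Let $e\perp n_1$ be a unit vector, and let $P_i(s,z)$ be the Taylor polynomial of degree $k-1$ of $g_i(se+zn_1)$ at the origin. By (2), for complex $s,z$ with $|s|,|z|\leqslant1$, the non-linear part of $P_i$ has modulus at most $\sum_{j\geqslant2}12^{1-j}2^j<\frac12$. The linear part of $P_1$ is $z$. By Rouché's theorem, for $|s|<1$ the equation $P_1(s,z)=0$ has exactly one root $z=\varphi(s)$ in the unit disc, and this root is simple. Hence $\varphi$ is holomorphic, real for real $s$, and satisfies $|\varphi|\leqslant\frac12$ and $\varphi(0)=\varphi'(0)=0$. The function

$$F(s):=P_2(s,\varphi(s))$$

is therefore holomorphic in the unit disc, with $|F|\leqslant2$ and $F'(0)=\langle n_2,e\rangle$.

For real $s\in(-1,1)$, the point $x=se+\varphi(s)n_1$ has norm at most $\frac65$. By Taylor's formula,

$$|g_i(x)-P_i(s,\varphi(s))|\leqslant12^{1-k}(6/5)^k\leqslant\delta.$$

Thus (3) gives $|F(s)|\leqslant7\delta+2\varepsilon$. By Cauchy's estimates, $F$ differs from its Taylor polynomial of degree $k$ by at most $2\delta$ on $[-\frac12,\frac12]$. Applying Bernstein's inequality to that polynomial, we obtain

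$$|\langle n_2,e\rangle|\leqslant2k(9\delta+2\varepsilon)\leqslant18k(\delta+\varepsilon).$$

Put $\beta:=\langle n_1,n_2\rangle$. Since $e$ was arbitrary, $\sqrt{1-\beta^2}\leqslant18k(\delta+\varepsilon)$. Also $-n_1\in K_1$, so $-\beta\leqslant\operatorname{dist}(-n_1,K_2)\leqslant\frac14$. Consequently

$$\|n_1-n_2\|^2=2(1-\beta^2)/(1+\beta)\leqslant4(1-\beta^2),$$

and the lemma follows. ∎

For the next lemma, let $S_i$, $S$, $M$, and $u_0$ be as in Theorem 1. Fix $V>0$ and a bounded measurable $w:I\to E$. For $\eta\geqslant0$, an *$\eta$-trajectory with forcing $w$* consists of a $V$-Lipschitz map $u:I\to E$ and measurable maps $\lambda_i:I\to[0,V]$ and $n_i:I\to B$ $(1\leqslant i\leqslant p)$ such that, for all $t$:

(α) $\|u(t)-u_0-\int_0^t(w-M(u)-\sum_i\lambda_in_i)\,ds\|\leqslant\eta$;

(β) $\operatorname{dist}(u(t),S(t,u(t)))\leqslant\eta$;

(γ) if $\lambda_i(t)>0$, then $n_i(t)=n_K(a)$ for some $K\in\mathcal K(m,A)$ and $a\in\partial K$ with $\|a-u(t)\|\leqslant\eta$ and $H(K,S_i(t,u(t)))\leqslant\eta$.

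LEMMA 2. *There is a constant $C_*$, depending only on $A,p,V,\tau,L$ and the Lipschitz constants of $M$ and the $S_i$, with the following property. Let $(u,\lambda_i,n_i)$ and $(\tilde u,\tilde\lambda_i,\tilde n_i)$ be $\eta$-trajectories with the same forcing. If $p\geqslant2$, assume also that*

$$\Big|\int_0^t(\lambda_i-\tilde\lambda_i)\,ds\Big|\leqslant\eta\qquad\text{for all }i\text{ and }t.\tag{4}$$

*If integers $2\leqslant j\leqslant l$ satisfy $\sum_{k=j}^l1/(k\rho_k)\geqslant C_*$ and $\eta\leqslant2^{-l}/C_*$, then $\max_I\|u-\tilde u\|<2^{-j}$.*

*Proof.* Put $x:=u-\tilde u$. The letter $C$ denotes constants with the same dependence as $C_*$.

*Step 1.* Fix $k\geqslant2$ and put $\delta:=2^{-k}$ and $\Lambda:=k\rho_k$. Suppose that $\eta\leqslant\delta$ and that $\|x\|\leqslant\delta$ on $[t_0,t_1]$. Let $\sigma:=\Lambda(t_1-t_0+\delta)$. We claim that there are constants $\sigma_0>0$ and $C_1\geqslant 1$, with the same dependence, such that

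$$\sigma\leqslant\sigma_0\qquad\text{implies}\qquad\|x(t_1)\|\leqslant C_1(\|x(t_0)\|+\eta)+\delta/2.\tag{5}$$

Fix $i$. Call $n_i(s)$ *active* if $\lambda_i(s)>0$, and $\tilde n_i(s)$ active if $\tilde\lambda_i(s)>0$. By (γ) and Lemma 1, any two active vectors at times $s,s'\in[t_0,t_1]$ differ by at most $C\Lambda(|s-s'|+\delta)$.

Among the times in $[t_0,t_1]$ which carry an active vector, choose a maximal set with mutual distances at least $\delta$. Pick an active vector at each chosen time, interpolate linearly between consecutive times, and extend by constants at both ends. This gives a $C\Lambda$-Lipschitz map $\nu_i:[t_0,t_1]\to B$ such that every active vector at time $s$ is within $C\Lambda\delta$ of $\nu_i(s)$. If there are no active vectors, take $\nu_i=0$.

Put $\varphi_i(t):=\int_{t_0}^t(\lambda_i-\tilde\lambda_i)\,ds$ and $\Phi:=\max_i\max_{[t_0,t_1]}|\varphi_i|$. Subtract the relations (α) for the two trajectories at times $t$ and $t_0$, replace the active vectors by $\nu_i$, and use

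$$\int_{t_0}^t\varphi_i'\nu_i\,ds=\varphi_i(t)\nu_i(t)-\int_{t_0}^t\varphi_i\nu_i'\,ds.$$

We find that on $[t_0,t_1]$,

$$\Big\|x(t)+\sum_i\varphi_i(t)\nu_i(t)\Big\|\leqslant R:=\|x(t_0)\|+4\eta+C\sigma(\delta+\Phi).\tag{6}$$

Next we show that

$$\Phi\leqslant(2R+3\eta)/(1-L).\tag{7}$$

For $p\geqslant2$ this follows from (4). Let $p=1$, drop the index, and consider a time $t$ with $\lambda(t)>0$. Since $\|n(t)-\nu(t)\|\leqslant C\sigma$, we may enlarge the constant in $R$ so that $\|x+\varphi n\|\leqslant R$ at every such time. With $K$ and $a$ as in (γ), conditions (β) and (1) give

$$\langle n,\tilde u-a\rangle\leqslant\operatorname{dist}(\tilde u,K)\leqslant2\eta+L\|x\|.$$

Hence

$$\varphi-R\leqslant-\langle n,x\rangle\leqslant3\eta+L(|\varphi|+R).$$

So $\varphi(t)\leqslant(2R+3\eta)/(1-L)$ whenever $\lambda(t)>0$. Since $\varphi(t_0)=0$ and $\varphi'\leqslant0$ almost everywhere on $\{\lambda=0\}$, this bound holds on all of $[t_0,t_1]$. Interchanging the two trajectories bounds $-\varphi$ and proves (7).

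When $\sigma$ is small, the term containing $\Phi$ on the right of (7) can be absorbed, so that $\Phi\leqslant C(\|x(t_0)\|+\eta+\sigma\delta)$. By (6), $\|x(t_1)\|\leqslant p\Phi+R$ satisfies a bound of the same form. A small enough $\sigma_0$ now gives (5).

*Step 2.* Choose an integer $q$ with $2^q\geqslant8C_1$. Suppose that $\eta\leqslant2^{-l-q-1}$ and $\max_I\|x\|\geqslant2^{-j}$. Since $\|x(0)\|\leqslant2\eta$, for $j\leqslant k\leqslant l+q$ there is a first time $s_k$ at which $\|x\|=2^{-k}$.

For $j\leqslant k\leqslant l$, apply Step 1 on $[s_{k+q},s_k]$. The conclusion of (5) would give $\delta\leqslant\delta/4+\delta/2$. Therefore $\sigma>\sigma_0$, that is,

$$\frac{\sigma_0}{k\rho_k}<s_k-s_{k+q}+2^{-k}.$$

Summation gives $\sigma_0\sum_{k=j}^l1/(k\rho_k)<q\tau+1$. It suffices to take $C_*:=\max\{2^{q+1},(q\tau+1)/\sigma_0\}$. ∎

The last two lemmas serve Theorem 2. Define $\psi:E\to B$ by $\psi(z):=(\sin\|z\|/\|z\|)\,z$, with $\psi(0)=0$. Call $(v,N)\in E\times[1,\infty)$ *admissible* for the weight $m$ if

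$$\|v\|N^k\leqslant\frac{k!\,m_k}{16m_2}\qquad\text{for all }k\geqslant2.$$

For such a pair and $y\in E$, put

$$K(y,v,N):=\{x\in E:\tfrac12(\|x\|^2-1)\leqslant\langle v,\psi(N(x-y))\rangle\}.$$

Observe that $K(y,0,N)=B$ and that $\|v\|\leqslant N\|v\|\leqslant N^2\|v\|\leqslant\frac18$.

LEMMA 3. *Let $(v,N)$ and $(\tilde v,N)$ be admissible and let $K:=K(y,v,N)$. Then*

(i) *$K\in\mathcal K(m,2)$.*

(ii) *$H(K,K(\tilde y,\tilde v,N))\leqslant2\|v-\tilde v\|+2N\|v\|\,\|y-\tilde y\|$.*

(iii) *$y\in K$ if and only if $\|y\|\leqslant1$. If $\|y\|<1$, then $y$ is interior to $K$. If $\|y\|=1$, the normal cone of $K$ at $y$ is the ray spanned by $y-Nv$.*

*Proof.* The function $\sin\sqrt\zeta/\sqrt\zeta$ is entire and has modulus at most $\exp\sqrt{|\zeta|}$. Hence $\langle v,\psi(\cdot)\rangle$ is smooth, and its restriction to any line, parametrized by arc length, extends to an entire function of exponential type at most $1$. On the line it is bounded by $\|v\|$. By Theorem B,

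$$\|D^k\langle v,\psi(\cdot)\rangle\|\leqslant\|v\|\qquad(k\geqslant0).\tag{8}$$

Let $g(x):=\frac12(\|x\|^2-1)-\langle v,\psi(N(x-y))\rangle$. By (8), $g$ is strongly convex and negative on $\frac34B$, and outside $\frac34B$ its radial derivative is at least $\frac12$. In particular, $\|\nabla g\|\geqslant\frac12$ on $\partial K$. Moreover $\|D^2g\|\leqslant\frac98$, and $\|D^kg\|\leqslant k!\,m_k/16$ for $k\geqslant3$. Dividing $g$ by $\|\nabla g(a)\|$, for $a\in\partial K$, proves (i).

Let $\tilde g$ be the corresponding function for $\tilde K:=K(\tilde y,\tilde v,N)$. By (8),

$$\sup|g-\tilde g|\leqslant b:=\|v-\tilde v\|+N\|v\|\,\|y-\tilde y\|.$$

If $x\in K\setminus\tilde K$, then $0<\tilde g(x)\leqslant b$. Moving from $x$ towards $0$, we reach $\tilde K$ within distance $2b$. The same holds with the two sets interchanged, which proves (ii).

Finally, (iii) holds because $g(y)=\frac12(\|y\|^2-1)$ and $\nabla g(y)=y-Nv$. ∎

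LEMMA 4. *Let $m$ be a weight which is not quasi-analytic. There are numbers $N_j\geqslant1$ $(j\geqslant1)$ such that $\sum_j1/N_j<\infty$ and*

$$2^{-j}N_j^k\leqslant k!\,m_k\qquad\text{for all }j\geqslant1\text{ and }k\geqslant2.$$

*Proof.* Take $N_j:=\inf_{k\geqslant2}2^{j/k}\mu_k$. Only the convergence of the series needs proof. Grouping the indices $k$ into blocks $2^i\leqslant k<2^{i+1}$, we obtain

$$\sum_{j\geqslant1}\frac1{N_j}\leqslant\sum_{i\geqslant1}\frac1{\mu_{2^i}}\sum_{j\geqslant1}2^{-j/2^{i+1}}\leqslant4\sum_{i\geqslant1}\frac{2^i}{\mu_{2^i}}.$$

The last series converges by Theorem A and Cauchy's condensation test. ∎

## 4. Proof of Theorem 1

We construct polygonal approximations and extract a subsequence along which the primitives of the scalar multipliers and of the forcing terms converge. Lemma 2 then makes the polygons converge. In this section $C$ denotes constants independent of the step size.

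*The approximations.* Let $h>0$ with $\tau/h$ an integer. Put $t_r:=rh$ and $y_{-1}:=y_0:=u_0$. Given $y_r$, choose $w_r\in T(t_r,y_r)$ and set

$$z_r:=y_r+h(w_r-M(y_r)),\qquad y_{r+1}:=\text{the point of }S(t_{r+1},y_r)\text{ nearest to }z_r.\tag{9}$$

Since $y_r\in S(t_r,y_{r-1})$ and the nearest point map is non-expansive, (1) gives

$$\|y_{r+1}-y_r\|\leqslant h\|w_r-M(y_r)\|+ch+L\|y_r-y_{r-1}\|.$$

Thus $v_r:=\max_{0\leqslant s\leqslant r}\|y_{s+1}-y_s\|/h$ satisfies $(1-L)v_r\leqslant C+Ch\sum_{s<r}v_s$. By the discrete Gronwall inequality, $v_r\leqslant C$. It follows that $\|z_r-y_{r+1}\|\leqslant Ch$.

Let $n_{ri}$ be the unit normals at $y_{r+1}$ of those sets $S_i(t_{r+1},y_r)$ which have $y_{r+1}$ on their boundary. By (b) there is a direction $z$ with $\langle n_{ri},z\rangle<0$ for all these $i$, and every such direction points into $S(t_{r+1},y_r)$. Hence the normal vector $z_r-y_{r+1}$ has non-positive inner product with every $z$ satisfying $\langle n_{ri},z\rangle\leqslant0$ for all these $i$. By Farkas' lemma,

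$$z_r-y_{r+1}=h\sum_i\lambda_{ri}n_{ri},\qquad\lambda_{ri}\geqslant0.$$

By (b), $\lambda_{ri}\leqslant C$. For the remaining indices put $\lambda_{ri}=0$ and $n_{ri}=0$.

Let $u^h$ be the polygon with $u^h(t_r)=y_r$. Let $w^h,\lambda_i^h,n_i^h$ equal $w_r,\lambda_{ri},n_{ri}$ on $[t_r,t_{r+1})$, the last interval being closed. For a fixed $V$, the system $(u^h,\lambda_i^h,n_i^h)$ is a $Ch$-trajectory with forcing $w^h$. In (γ) one takes $K=S_i(t_{r+1},y_r)$ and $a=y_{r+1}$.

*Convergence.* The $w^h$ take values in a fixed compact convex set. By weak compactness and the Arzelà–Ascoli theorem, there is a sequence $h\to0$ along which

- $w^h$ converges weakly in $L^2(I;E)$ to a bounded function $w$;
- $\int_0^tw^h\,ds\to\int_0^tw\,ds$ in norm, uniformly in $t$;
- each scalar function $\int_0^t\lambda_i^h\,ds$ converges uniformly in $t$.

For any $\eta>0$, all sufficiently late terms are then $\eta$-trajectories with the same forcing $w$, and any two of them satisfy (4). Since $m$ is quasi-analytic, for every $j\geqslant 2$ there is $l$ with $\sum_{k=j}^l1/(k\rho_k)\geqslant C_*$. Lemma 2 shows that $(u^h)$ is uniformly Cauchy. Its limit $u$ is Lipschitz, $u(0)=u_0$, and $u(t)\in S(t,u(t))$ by (β) and (1).

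Fix $t$ and $\varepsilon>0$. By upper semi-continuity, $w^h(t)$ lies in the closed convex set $T(t,u(t))+\varepsilon B$ for all small $h$. By Mazur's theorem, suitable convex combinations of tails of $(w^h)$ converge to $w$ almost everywhere. Hence $w(t)\in T(t,u(t))$ almost everywhere.

Put $\xi:=w-M(u)-u'$ and $\xi^h:=\sum_i\lambda_i^hn_i^h$. By (α), the integral of $\xi^h$ over any interval converges to that of $\xi$. Let $t<\tau$ be a Lebesgue point of $\xi$ and let $x\in S(t,u(t))$. If $\lambda_i^h(s)>0$ and $K,a$ are as in (γ) at time $s$, then

$$\langle n_i^h(s),x-u(t)\rangle\leqslant\operatorname{dist}(x,K)+\|a-u(t)\|\leqslant C\big(|s-t|+h+\max_I\|u^h-u\|\big).$$

Multiply by $\lambda_i^h(s)$, sum over $i$, integrate over $[t,t+\varepsilon]$, and let $h\to0$. We get

$$\int_t^{t+\varepsilon}\langle\xi(s),x-u(t)\rangle\,ds\leqslant C\varepsilon^2.$$

Therefore $\langle\xi(t),x-u(t)\rangle\leqslant0$, and $u$ is a solution.

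*Uniqueness.* Let $p=1$ and $T(t,y)=\{w(t)\}$, and let $u$ be any solution. Almost everywhere $w-M(u)-u'=\lambda n$, where $\lambda\geqslant0$ and, if $\lambda(t)>0$, the vector $n(t)$ is the unit normal of $S(t,u(t))$ at $u(t)$. Put $\lambda=0$ on the exceptional set, and $n=0$ where $\lambda=0$. If $\lambda(t)>0$ and $s<t$, then (1) gives

$$\langle n(t),u(s)-u(t)\rangle\leqslant c(t-s)+L\|u(s)-u(t)\|.$$

Dividing by $t-s$ and letting $s\uparrow t$, we find $-\langle n,u'\rangle\leqslant c+L\|u'\|$. Consequently

$$(1-L)\lambda\leqslant c+2\|w-M(u)\|.\tag{10}$$

By Gronwall's inequality, $\lambda$ and $\|u'\|$ are bounded in terms of the data. So every solution is a $0$-trajectory with forcing $w$, for a suitable $V$. By Lemma 2, two solutions differ by less than $2^{-j}$ for every $j\geqslant 2$. ∎

## 5. Proof of Theorem 2

*The sets.* Let $N_j$ be as in Lemma 4, and put

$$\varepsilon:=\frac L{16m_2},\qquad\delta_j:=2^{-j},\qquad\ell_j:=\frac{32}{\varepsilon N_j},\qquad t_j:=\sum_{i\geqslant j}\ell_i,\qquad I_j:=[t_{j+1},t_j].$$

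Then $t_j\downarrow0$. From $\delta_jN_j^2\leqslant2m_2$ we see that $t_1>\frac14$, that $\delta_jN_j\leqslant2m_2$, and that $\delta_jN_j\to0$. Let $\theta_j$ be the tent function on $I_j$ which vanishes at the endpoints and equals $1$ at the midpoint.

Let $\Pi$ be the orthogonal projection onto $e^\perp$. Let $G_j:e^\perp\to e^\perp\cap B$ be $2$-Lipschitz maps, to be chosen below. Define $S_0(0,y):=B$ and, for $t\in I_j$,

$$v(t,y):=\varepsilon\delta_j\theta_j(t)\,G_j(\Pi y/\delta_j),\qquad S_0(t,y):=K(y,v(t,y),N_j).$$

The pair $(v(t,y),N_j)$ is admissible, so $S_0(t,y)\in\mathcal K(m,2)$. By Lemma 3(ii), $H(S_0(t,y),B)\leqslant2\varepsilon\leqslant L$, and on $I_j\times E$ the Lipschitz constants of $S_0$ in $y$ and in $t$ are at most

$$4\varepsilon+2\varepsilon\delta_jN_j\leqslant L\qquad\text{and}\qquad4\varepsilon\delta_j/\ell_j\leqslant1,$$

respectively. Since $S_0(t_j,y)=B$ for all $j$ and $y$, these bounds hold on all of $I\times E$. Hence

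$$S(t,y):=S_0(t,y+te)-te$$

has the regularity and the bounds stated in the theorem. A curve $u(t)-te$ solves the problem for $(S,0,0)$ exactly when $u$ solves the problem for $(S_0,0,\{e\})$. We work with the latter.

*The equation of motion.* By Lemma 3(iii), $u$ is a solution if and only if $u(0)=e$, $\|u\|\leqslant1$, and almost everywhere

$$u'=e-\lambda(u-f),\qquad\lambda\geqslant0,\qquad\lambda=0\text{ where }\|u\|<1.\tag{11}$$

Here $f(t):=N_jv(t,u(t))$ on $I_j$, so that $f\perp e$ and $\|f\|\leqslant\frac18$.

Let $u$ be a solution on $[0,\tau']$, and decrease $\tau'\leqslant\frac14$ so that $\langle u,e\rangle\geqslant\frac34$ there. On an interval where $\|u\|<1$, the norm of $u$ would be increasing. Since $\|u(0)\|=1$, it follows that $\|u\|\equiv1$. Then $\langle u,u'\rangle=0$ gives

$$\lambda=\frac{\langle u,e\rangle}{1-\langle f,u\rangle}\in[\tfrac12,2].$$

Put $J(t):=\exp\int_0^t\lambda\,ds\in[1,2]$ and $\zeta:=J\,\Pi u$. On each $I_j\subset[0,\tau']$, equation (11) yields

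$$\zeta'=\kappa\,G_j\Big(\frac{\zeta}{J\delta_j}\Big),\qquad\text{where }\kappa:=J\lambda\varepsilon\delta_jN_j\theta_j\geqslant 0\text{ and }\int_{I_j}\kappa\,dt\geqslant8\delta_j.\tag{12}$$

Below, $Q(z):=z/\max\{1,\|z\|\}$. This is the nearest point map onto the unit ball, so it is $1$-Lipschitz.

*Proof of* (i). Choose an orthonormal sequence $(e_n)$ in $e^\perp$. Let $P_j$ be the orthogonal projection onto $E_j:=\overline{\operatorname{span}}\{e_n:n\geqslant j\}$, and take

$$G_j(z):=P_jQ(z)+(1-\|z\|)^+e_j.$$

This map is $2$-Lipschitz and takes values in $B$.

Suppose that a solution exists, and consider the indices $j$ with $t_j\leqslant\tau'$. Since $\zeta(0)=0$ and $G_i$ takes values in $E_i$, we have $\zeta(t)\in E_j$ for $t\leqslant t_j$. So on $I_j$ equation (12) has the form

$$\zeta'=a\zeta+be_j,\qquad b=\kappa\Big(1-\frac{\|\zeta\|}{J\delta_j}\Big)^+,\qquad a\|\zeta\|+b=\kappa,\tag{13}$$

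where $a$ and $b$ are bounded non-negative functions on $I_j$.

The coordinate $\zeta_j:=\langle\zeta,e_j\rangle$ vanishes at $t_{j+1}$, so by (13) it is non-negative on $I_j$. Consequently $\zeta_j'\geqslant b$ and $\|\zeta\|'\geqslant a\|\zeta\|$ almost everywhere on $I_j$. Thus $\|\zeta\|$ is non-decreasing, and

$$2\|\zeta(t_j)\|\geqslant\|\zeta(t_j)\|+\zeta_j(t_j)\geqslant\int_{I_j}\kappa\,dt\geqslant8\delta_j.\tag{14}$$

Apply (14) with $j+1$ in place of $j$. It gives $\|\zeta\|\geqslant2\delta_j\geqslant J\delta_j$ throughout $I_j$, so $b=0$ there. By (13), $\zeta(t_j)$ is a scalar multiple of $\zeta(t_{j+1})$.

This holds for every $j$ under consideration. Hence $\zeta(t_j)\in\bigcap_{i\geqslant j}E_i=\{0\}$, contrary to (14).

*Proof of* (ii). Take $G_j:=Q$ for all $j$. Then $u\equiv e$ satisfies (11), with $f=0$ and $\lambda=1$.

For a second solution, choose a unit vector $e_1\perp e$ and try $u=\sqrt{1-r^2}\,e+re_1$ with $|r|\leqslant\frac12$. Direct substitution shows that (11) holds if

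$$r'=\lambda(t,r)\big(F(t,r)-r\big),\qquad\lambda(t,r):=\frac{\sqrt{1-r^2}}{1-rF(t,r)},\tag{15}$$

where $F(t,r):=\varepsilon\delta_jN_j\theta_j(t)Q(r/\delta_j)$ for $t\in I_j$, and $F(0,r):=0$. Here $\lambda\in[\frac12,2]$. The right side of (15) is bounded by $\frac54$, and it is continuous because $\delta_jN_j\to0$. For $i\geqslant4$, Peano's theorem gives a solution $r_i$ on $I$ with $r_i(0)=2\delta_i$ and $|r_i|\leqslant\frac7{16}$.

Form $J$ as before and put $\zeta:=Jr_i$. Then $\zeta'=J\lambda F$, so $\zeta$ is positive and non-decreasing, and (12) holds. If $t_j\leqslant\frac14$ and $\zeta(t_{j+1})\geqslant2\delta_j$, then $\zeta'=\kappa$ on $I_j$, whence $\zeta(t_j)\geqslant8\delta_j\geqslant2\delta_{j-1}$. Downward induction from $j=i$ shows that

$$r_i\geqslant\delta_j\ \text{ on }[t_{j+1},\tfrac14]\qquad\text{whenever }j\leqslant i\text{ and }t_j\leqslant\tfrac14.$$

By the Arzelà–Ascoli theorem, a subsequence of $(r_i)$ converges uniformly to a solution $r$ of (15). It satisfies $r(0)=0$ and $r(t)>0$ for all $t>0$, and so gives the second solution. ∎

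## 6. Consequences of Theorem 1

For a single smooth constraint, the proof also gives continuous dependence on the data and convergence of the algorithm (9).

THEOREM 3. *In Theorem 1 let $p=1$ and $T\equiv0$, and let $u$ be the solution. There is a function $\Omega$ on $(0,1]$, tending to $0$ at $0$, such that:*

(i) *If $\tilde S$ satisfies the same hypotheses with the same weight and constants, $H(\tilde S(t,y),S(t,y))\leqslant\eta\leqslant1$ for all $t,y$, and $\tilde u$ is a solution for $(\tilde S,M,0)$ with $\|\tilde u(0)-u_0\|\leqslant\eta$, then $\max_I\|\tilde u-u\|\leqslant\Omega(\eta)$.*

(ii) *For $h\leqslant1$, the polygons defined by* (9) *satisfy $\max_I\|u^h-u\|\leqslant\Omega(h)$.*

*For the analytic weight one may take $\Omega(\eta)=C\eta^\alpha$, with $C$ and $\alpha>0$ depending on the data.*

*Proof.* By (10) and the construction in Section 4, there is one $V$ for which $u$, $\tilde u$, and $u^h$ are, respectively, a $0$-trajectory, an $\eta$-trajectory, and a $Ch$-trajectory for $S$ and $u_0$ with zero forcing. Lemma 2 gives (i) and (ii).

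If $m_k\equiv1$, choose an integer $q\geqslant\exp C_*$. Then $\sum_{k=j}^{qj}1/k\geqslant C_*$, so an error $\eta\leqslant2^{-qj}/C_*$ produces a difference less than $2^{-j}$. Thus $\alpha=1/q$ will do. ∎

The hypotheses of Theorem 1 are easily checked when the constraints are given by inequalities.

THEOREM 4. *Let $m$ be a quasi-analytic weight and let $A,R\geqslant1$. Let $g_1,\dots,g_p:I\times E\times E\to\mathbb R$ be convex and $C^\infty$ in the last variable. Suppose that, for all $i,s,t,y,z$,*

(a) *$g_i(t,y,0)\leqslant-1$, and $g_i(t,y,x)>0$ for $\|x\|\geqslant R$.*

(b) *$\|D_x^kg_i(t,y,x)\|\leqslant A^kk!\,m_k$ for $k\geqslant1$ and $\|x\|\leqslant R+1$.*

(c) *$|g_i(t,y,x)-g_i(s,z,x)|\leqslant c|t-s|+L_0\|y-z\|$ for $\|x\|\leqslant R$, where $L_0R<1$.*

*Put $S(t,y):=\{x:g_i(t,y,x)\leqslant0\text{ for all }i\}$, and let $M$ and $T$ be as in Theorem 1. Then the conclusions of Theorem 1 hold.*

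*Proof.* Let $S_i(t,y):=\{x:g_i(t,y,x)\leqslant0\}$ and $b:=c|t-s|+L_0\|y-z\|$. If $x\in S_i(t,y)$, convexity gives $x/(1+b)\in S_i(s,z)$. Hence $S$ and each $S_i$ satisfy (1) with constants $Rc$ and $RL_0$.

At $a\in\partial S_i(t,y)$, convexity also gives $\langle\nabla_xg_i,a\rangle\geqslant1$. So $1/R\leqslant\|\nabla_xg_i\|\leqslant A$ there, and $S_i(t,y)\in\mathcal K(m,RA^2)$. Finally $\langle n_{S_i(t,y)}(a),a\rangle\geqslant1/A$, so hypothesis (b) of Theorem 1 holds with $\gamma=1/(AR)$. ∎

In view of [15], one might hope to replace the Lipschitz condition on $M$ by continuity and monotonicity. Uniqueness then fails even for half-planes. In $\mathbb R^2$, take $0<\beta<\frac12$ and

$$S(y):=\{x:x_2\geqslant2\beta y_1\},\qquad M(y):=\sqrt{(y_2-\beta y_1)^+}\;(-\beta,1).$$

The map $M$ is the gradient of a convex function. Both $u\equiv0$ and $u(t)=\frac14\beta^3t^2\,(1,2\beta)$ solve the EBQVI for $(S,M,0)$.

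## 7. Consequences of Theorem 2

By a *sweeping process of class $m$* we mean the EBQVI for $(S,0,0)$ on some interval $I$, with $u_0\in S(0,u_0)$, where $S$ takes values in some $\mathcal K(m,A)$ and satisfies (1) with $L<1$.

THEOREM 5. *Let $E$ be infinite-dimensional and let $m$ be a weight. The following are equivalent.*

(i) *$m$ is quasi-analytic.*

(ii) *Every sweeping process of class $m$ in $E$ has a solution.*

(iii) *Every sweeping process of class $m$ in $E$ has at most one solution.*

*If $2\leqslant\dim E<\infty$, then* (i) *and* (iii) *remain equivalent.*

*Proof.* Combine Theorem 1, for $p=1$, with Theorem 2. ∎

In particular, the compactness hypothesis of [10] cannot be replaced by uniform Gevrey regularity of any order $s>1$, however small the contraction constant. Each individual set in the proof of Theorem 2 has a real-analytic boundary, so the uniformity of the bounds in Theorem 1 is essential.

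We finish by applying the same construction to the stationary problem of [15], for which quasi-analyticity does not ensure existence.

THEOREM 6. *Let $E$ be infinite-dimensional, let $X:=2B$, let $e$ be a unit vector, let $m$ be the analytic weight, and let $L>0$. There is a map $S:X\to2^X$, with values in $\mathcal K(m,2)$ and $L$-Lipschitz for the Hausdorff distance, such that no $y\in X$ satisfies*

$$y\in S(y)\qquad\text{and}\qquad\langle y-2e,y-x\rangle\leqslant0\quad\text{for all }x\in S(y).$$

*Proof.* Let $(e_n)$, $\Pi$, and $Q$ be as in Section 5. Put

$$Uz:=\sum_n\langle z,e_n\rangle e_{n+1},\qquad G(z):=UQ(z)+(1-\|z\|)^+e_1.$$

The map $G$ is a variant of Kakutani's map without fixed points [9]. The equation $z=\beta G(z)$ has no solution for $\beta\geqslant1$. Indeed, if $\|z\|\geqslant1$, then $z$ is a multiple of $Uz$, which forces $z=0$. If $\|z\|<1$, then the coordinates $\langle z,e_n\rangle$ are positive and non-decreasing, which is impossible.

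Choose $N\geqslant\max\{1,16/L\}$, and then $\delta\in(0,L/8]$ with $2\delta\exp N\leqslant\frac1{16}$. Put

$$v(y):=(2\delta/N)\,G(\Pi y/\delta),\qquad S(y):=K(y,v(y),N).$$

Since $N^k\leqslant k!\exp N$, the pairs $(v(y),N)$ are admissible. By Lemma 3, the values of $S$ belong to $\mathcal K(m,2)$ and lie in $X$, and the Lipschitz constant of $S$ is at most $8/N+4\delta\leqslant L$.

By Lemma 3(iii), a solution $y$ would satisfy $\|y\|\leqslant1$ and $2e-y=\lambda(y-Nv(y))$ for some $\lambda\geqslant0$. The component along $e$ gives $2=(1+\lambda)\langle y,e\rangle$, so $\lambda\geqslant1$. The component in $e^\perp$ gives $z=\beta G(z)$, with $z=\Pi y/\delta$ and $\beta=2\lambda/(1+\lambda)\geqslant1$. This is a contradiction. ∎
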